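# TASK SPARSITY DISENTANGLES UP TO QUADRATIC WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how wide a binary representation can be before task sparsity stops identifying the latent factors. The existing guarantee for nonlinear tasks requires exactly as many features as factors, because spare features can store derived quantities that make tasks sparser. We show that this obstruction begins only at quadratic width. Consider $d$ binary factors, $m$ learned features, and $N$ arbitrary nonlinear tasks, each depending on a bounded number of randomly chosen factors. If $d\le m\le d^{2-\gamma}$ for a fixed $\gamma>0$ and $N$ is a large constant times $m$, then every near-minimizer of the sparsity objective solves almost every task by reading that task's true factors, up to the task's own symmetries. The encoder may be stochastic and non-invertible, the factors may be correlated, and no independence penalty is used. Both conditions are sharp: identification fails at $m\ge d^2$ and at $m\ge N$. We also prove that the best sparsity for $k$-factor conjunctions at width $d^\alpha$ is the staircase $\lceil k/\lfloor\alpha\rfloor\rceil$, where counting gives only $k/\alpha$. The proofs treat a masked representation as a bit-probe data structure.

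## 1 INTRODUCTION

A preference for simple explanations is informative only if the vocabulary is limited. A learner that can invent a feature for every question can answer each question with one feature, without discovering anything about the world. Task sparsity, the principle that each task should read few features, must therefore fail once a representation is wide enough.

How wide is too wide? Park et al. (2026) proposed Disentanglement from Task Sparsity (DTS), which learns binary features together with a mask and a nonlinear head for each task. They proved that minimizing the average mask size recovers the true factors. Their theorem requires the width to equal the unknown number of factors. It also requires exact predictions, tasks on every support of a given size, and a common "anchor" input on each support. They point out that a wider encoder can store derived features such as $z_i\wedge z_j$, and they add a pairwise mutual information penalty to discourage this.

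The difficulty is that spare width removes the structure on which their proof rests. At width $d$, a sufficient encoder is a bijection of the hypercube. At larger width it can be an arbitrary error-correcting code, and each factor can be divided among features that individually reveal nothing about it. A proof must exclude all such encodings at once.

We give such a proof. For tasks with well-spread supports, sparsity alone identifies the factors in the region

$$m\ \ll\ \min\{N,\ d^2\},$$

and it can fail outside that region. For large $d$, a learner therefore needs only a rough overestimate of the number of factors, and a number of tasks proportional to that estimate.

## 2 RELATED WORKS

**Disentanglement from Task Sparsity.** Lachapelle et al. (2023) and Fumero et al. (2023) identify representations using sparse linear heads. Zheng et al. (2026) allow nonlinear tasks in smooth invertible models and identify each task's factors as a block. Zhang et al. (2025) study Boolean factors under a bias toward low degree. The closest result is Theorem 3 of Park et al. (2026), described above. Our results allow unknown width, prediction error, arbitrary task functions, and as few as $O(d)$ tasks. Excess width has also been analyzed in linear dictionary learning (Garfinkle & Hillar, 2019; Sulam et al., 2022).

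**Data Structure Lower Bounds.** Features can be viewed as memory bits, tasks as queries, and masks as non-adaptive probes. General lower bounds in this model come from cell sampling (Siegel, 2004; Golovnev et al., 2023) and from refuting constraint satisfaction problems (Korten et al., 2025; Guruswami et al., 2025). Those results concern answers that are highly independent or have small bias. Sparse tasks need have neither property: for example, $k$-wise parities satisfy four-term identities. To our knowledge, the trade-off in Theorem 1 is new also as a data structure bound.

**Locally Decodable Codes.** Our main lemma builds on lower bounds for these codes (Katz & Trevisan, 2000; Kerenidis & de Wolf, 2004). It uses a weighted Kikuchi matrix (Wein et al., 2019), with row pruning and matrix concentration as in Alrabiah et al. (2023). Grouping features that often occur together is related to the decompositions of Guruswami et al. (2022), and our grouping rule is a pointwise analogue of info-clustering (Chan et al., 2016). The new step is to combine these tools with a bound on the integer number of task factors that a group can carry.

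## 3 PRELIMINARIES

**Problem setting.** The factors form a random vector $z\in\{\pm1\}^d$, with $d\ge3$. A *representation of width* $m\ge d$ is any random vector $h\in\{\pm1\}^m$ jointly distributed with $z$. This includes every deterministic or stochastic encoder of an observation that contains the factors and arbitrary nuisance variables.

A *task* consists of a support $S\subseteq[d]$ with $1\le|S|\le k$ and a function $f$ on $\{\pm1\}^S$ that depends on every coordinate. Its label set is arbitrary. A *readout* consists of a mask $A\subseteq[m]$ and a head $g$. Its *error* is $P(g(h_A)\ne f(z_S))$. We write $P$ for probability over $(z,h)$, and $\Pr$ for probability over supports drawn from a distribution $\mathcal D$.

**Assumption 1** (No factor is determined by the others). *For some $\tau>0$, we have $P(z_i=v\mid z_{[d]\setminus i})\ge\tau$ for all $i$ and $v\in\{\pm1\}$.*

**Assumption 2** (Spread supports). *For some $\Lambda\ge1$, we have $\Pr(U\subseteq S)\le(\Lambda/d)^{|U|}$ for every $U\subseteq[d]$.*

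Assumption 1 is a quantitative form of full support and permits correlated factors. Uniform $k$-subsets satisfy Assumption 2 with $\Lambda=k$. Both assumptions are in force throughout. The letter $C$ denotes constants that depend only on $k,\tau,\Lambda$.

**What can be identified.** Write $\odot$ for the coordinatewise product. The *periods* of a task are the sign flips it cannot detect:

$$\operatorname{Per}(f)=\{o\in\{\pm1\}^S:\ f(o\odot u)=f(u)\text{ for all }u\}.$$

A task is *aperiodic* if its only period is the all-ones vector. This holds whenever $f$ is monotone, in either direction, in each variable, as conjunctions, counts and thresholds are. It also holds whenever some label has a unique preimage, as in the anchor condition of Park et al. (2026).

**Definition 1** (Disentangled readout). *A readout is $\Delta$-disentangled if its features can be indexed by a bijection $a:S\to A$ so that, for some $\sigma\in\{\pm1\}^S$,*

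$$g(u)=f(\sigma\odot u)\ \text{ for all }u,\qquad P\big(\sigma\odot h_A\odot z_S\in\operatorname{Per}(f)\big)\ge1-\Delta .$$

For an aperiodic task, this says that the head is the true task function and that, with probability at least $1-\Delta$, we have $h_{a(i)}=\sigma_i z_i$ for all $i\in S$.

The allowance for periods is necessary. Suppose that every task is invariant under flipping all factors. Multiplying $z$ by one independent uniform sign then changes no prediction, yet makes each feature independent of $z$.

## 4 WHERE TASK SPARSITY IDENTIFIES THE FACTORS

We first show that subquadratic width cannot make typical tasks sparser (Section 4.1). We then characterize the readouts that attain the true sparsity (Section 4.2), pass to finitely many tasks (Section 4.3), and show that the conditions are sharp (Section 4.4). All proofs are in Appendix A.

### 4.1 Sparsity improves only at integer powers of the dimension

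For an integer $1\le r\le k$, define

$$\eta_r=\left(\frac{m\,(\log d)^{r+3}}{d^{\,r+1}}\right)^{\frac1{5(r+3)}} .$$

**Theorem 1** (Sparsity staircase). *Fix any representation of width $m$. With probability at least $1-C\eta_r$ over $S\sim\mathcal D$, every readout of error at most $\tau^{k+1}/2$, for every task with support $S$, uses at least $|S|/r$ features.*

Take uniform $k$-subsets and $m=\lceil d^\alpha\rceil$ for a fixed $1\le\alpha\le k$. With $r=\lfloor\alpha\rfloor$, the theorem shows that all but a vanishing fraction of tasks need $\lceil k/r\rceil$ features. Conjunctions attain this bound, since storing all conjunctions of at most $r$ factors takes at most $d^r$ features. The same is true of parities. For both families, the optimal sparsity is therefore

$$\big\lceil k/\lfloor\alpha\rfloor\big\rceil .$$

Counting the available masks gives only $k/\alpha$. At width $d^{1.99}$, counting leaves room to nearly halve the masks, whereas a typical task cannot save even one feature.

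### 4.2 Sparse readouts are disentangled below quadratic width

Call a support $S$ *$(\delta,\Delta)$-exceptional* for $h$ if some task with support $S$ has a readout with $|A|\le|S|$ and error at most $\delta$ that is not $\Delta$-disentangled.

**Theorem 2** (Identifiability at unknown width). *There are constants $\delta_0>0$ and $C_0\ge1$, depending only on $k,\tau,\Lambda$, such that for every representation of width $m$ and every $0<\delta\le\delta_0$,*

$$\Pr\big(S\text{ is }(\delta,C_0\delta)\text{-exceptional}\big)\ \le\ \frac C\delta\left(\frac{m\log^4d}{d^2}\right)^{1/20}.$$

The bound vanishes whenever $m=o(d^2/\log^4d)$. The tolerated error does not shrink with $d$, and the error in the recovered factors is linear in the prediction error.

### 4.3 A linear number of tasks suffices

Given tasks $(S_t,f_t)$ and readouts $(A_t,g_t)$ for $t\le N$, consider the sparsity objective and its value at the true factors:

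$$J=\frac1N\sum_{t=1}^N\Big[P\big(g_t(h_{A_t})\ne f_t(z_{S_t})\big)+\lambda|A_t|\Big],\qquad J^\star=\frac\lambda N\sum_{t=1}^N|S_t| .$$

If the model can express the true factors and task functions, then every minimizer satisfies $J\le J^\star$.

**Theorem 3** (Identifiability from $O(m)$ tasks). *Fix $\gamma,\varepsilon\in(0,1)$, $0<\delta\le\delta_0/2$ and $0<\lambda\le\delta/(k+1)$. There is $C_1=C_1(k,\tau,\Lambda,\gamma,\delta)$ such that the following holds for all sufficiently large $d$. Let*

$$d\le m\le d^{2-\gamma},\qquad N\ge C_1m/\varepsilon,$$

*and draw $S_1,\dots,S_N$ independently from $\mathcal D$. With probability at least $1-2e^{-d}$, simultaneously for all task functions on these supports, all representations of width $m$, and all readouts with $J\le J^\star+\lambda\varepsilon$:*

1. *At least $(1-2\varepsilon)N$ of the readouts are $3C_0\delta$-disentangled.*
2. *If $\mathcal D$ is uniform on $k$-subsets and the tasks are aperiodic, then at least $(1-4\varepsilon)d$ of the factors each agree with some feature, up to a fixed sign, with probability at least $1-3C_0\delta$.*

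The representation may be chosen after the tasks are seen, and the encoder class is unrestricted.

### 4.4 Both boundaries are sharp

**Proposition 4** (Failure beyond the boundaries). *Let $z$ be uniform, and let each task be a conjunction of $k\ge2$ factors. If $m\ge\min\{N,d^2\}$, there is a representation with zero error and $J<J^\star$ in which no feature agrees with any factor, or with its negation, with probability above $3/4$.*

The dependence $N=\Omega(m/\varepsilon)$ is also necessary when $m\ge2d$. An encoder can keep the $d$ factors and use its remaining features to store the labels of $m-d$ conjunction tasks. This lowers $J$, and the readouts of those tasks are not disentangled.

**Scope of the theorems.** The results concern fixed $k$ and large $d$, and the constants grow quickly with $k$. They recover most factors, whereas Park et al. (2026) recover all factors exactly under their stronger hypotheses. Errors are measured under the population distribution of inputs. We make no claim that gradient descent finds a near-minimizer.

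## 5 PROOF IDEA: OWNERSHIP AND CAMOUFLAGE

**Blocks.** We partition any part of a mask into blocks of features that are used together unusually often. A block *owns* a factor if the tasks using that block often involve that factor. Ignoring lower-order terms, there are at most $d(m/d)^b$ blocks of size $b$. Below quadratic width this is much less than $d^{b+1}$, the number of $(b+1)$-tuples of factors. So a block of $b$ features owns at most $b$ factors of a typical task. This rounding to an integer produces the staircase.

**Camouflage.** Suppose that two sets of features together predict $z_i$, but neither set has a block that owns $i$. We add the same random collection of decoy blocks to both sets. Products of features are unchanged, because the decoys cancel, but each set now reveals little about $i$. This resembles a two-query locally decodable code of length $e^{o(d)}$ for $d$ bits, which a spectral argument rules out. Hence, however a mask is split in two, each factor is owned on one side. Splitting off one feature at a time matches features to factors.

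**A second task.** The feature $h_a$ matched to $z_i$ could still be multiplied by a sign that depends on the task's factors. A second task that uses $h_a$ for $z_i$ reveals this sign through its other features. Applying camouflage to the two tasks together shows that $z_i$ can vary while all the signs stay fixed. Accuracy then forces the signs to be constant up to periods. This step is inspired by the monogamy of non-signalling correlations (Masanes et al., 2006).

## 6 ANALYSIS

**Q: Does a pairwise independence penalty extend the range of Theorem 3?**

**A:** No. Let $z$ be uniform. The features $z_i$ and $z_iz_j$ are pairwise independent, and there are at most $d^2$ of them. Any task on $\{i_1,\dots,i_k\}$ is solved exactly from $z_{i_1},z_{i_1}z_{i_2},\dots,z_{i_1}z_{i_k}$. Thus $J=J^\star$ and the penalty is zero. For aperiodic tasks with $k\ge2$, none of these readouts is $\Delta$-disentangled for any $\Delta<1/2$.

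The other boundary also persists. A $\pm1$ label can be stored as $(s_t,\ s_t',\ s_ts_t'f_t(z_{S_t}))$ using fresh uniform signs. These $3N$ features are pairwise independent, each is independent of $z$, and every task reads only three.

**Q: Does Theorem 3 cover cross-entropy and random masks?**

**A:** Yes. The error of the most likely label is at most the cross-entropy in bits, so the hypothesis on $J$ follows from the same bound with cross-entropy. For random masks independent of the input, the per-task inequalities in Section A.4 can be averaged over the mask. Part 1 then bounds the expected number of disentangled readouts.

**Q: Do the theorems explain the CLEVR experiments of Park et al. (2026)?**

**A:** Not directly. Those experiments use object slots and one-hot attributes, which our model does not include. They also have 4096 features per slot, 32 attributes and 3072 tasks, which is numerically beyond both boundaries. This suggests that the architecture or the optimizer contributes to their success.

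## 7 CLOSING REMARKS

We showed that task sparsity identifies binary factors from arbitrary nonlinear tasks, up to the tasks' symmetries, until the width approaches either the number of tasks or the square of the number of factors. In this range, neither the exact latent dimension nor an independence penalty is needed.

Three questions remain. First, we do not know whether the logarithmic factor in Theorem 2 is necessary. Second, it would be useful to obtain constants polynomial in $k$ for natural task families. Finally, the proof uses binary features and masks that do not depend on the input, so object slots and adaptive masks require further ideas.

# A PROOFS

Besides standard scalar inequalities, we use one external result.

**Matrix Azuma inequality** (Tropp, 2012, Theorem 7.1, applied to the self-adjoint dilation). *If $Z_1,\dots,Z_d$ are real $n\times n$ martingale differences with $\|Z_i\|\le b$ almost surely, then $P(\|\sum_iZ_i\|\ge s)\le2n\exp(-s^2/(8db^2))$. In particular, $\mathbb E\|\sum_iZ_i\|\le Cb\sqrt{d\log(2n)}$.*

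Fix a representation $h$ and an integer $1\le r\le k$. Put

$$\theta=(m/d^{r+1})^{1/(r+3)},\qquad \eta=\eta_r=(\theta\log d)^{1/5}.$$

Theorems 1 and 2 are trivial when $\eta\ge1$, so assume $\eta<1$. Then $1/d\le\theta\le\eta$ and $m\le d^{k+1}$.

Let $\mathcal E$ be any family of supports, each of positive probability. For each $S\in\mathcal E$, fix a task $f_S$ and a readout $(A_S,g_S)$ with $|A_S|\le k$ and error at most $\tau^{k+1}/2$. For $B\subseteq[m]$ and $i\in[d]$, define

$$\pi(B)=\Pr(S\in\mathcal E,\ B\subseteq A_S),\qquad \pi(i,B)=\Pr(S\in\mathcal E,\ i\in S,\ B\subseteq A_S).$$

**Definition A.1** (Blocks and ownership). *For each $X$ with $\pi(X)>0$, fix a partition $\mathcal P(X)$ of $X$ into nonempty blocks that maximizes $\prod_{B\in\mathcal P(X)}\big(\theta^2d\,\pi(B)\big)$. A set $B$ owns $i$ if $\pi(i,B)>\theta\pi(B)$. Let $O(X)$ be the set of factors owned by some block of $\mathcal P(X)$, so that $O(\emptyset)=\emptyset$.*

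Since $\sum_i\pi(i,B)\le k\pi(B)$, each set owns at most $k/\theta$ factors.

**Definition A.2** (Exposure). *For a random variable $\Gamma$, let*

$$e(i\mid\Gamma)=\max_{E,\,v}\ \big[\tau P(E)-P(E\cap\{z_i=v\})\big]\ \ge0,$$

*where $v\in\{\pm1\}$ and $E$ ranges over the events determined by $\Gamma$.*

Small exposure means that both values of $z_i$ remain plausible after $\Gamma$ is observed.

## A.1 Two lemmas

**Lemma A.1** (Blocks).

*(a) If $i\notin O(X)$ and $\mathcal Q\subseteq\mathcal P(X)$, then*

$$\pi\big(i,\textstyle\bigcup\mathcal Q\big)\le\dfrac\Lambda d\displaystyle\prod_{B\in\mathcal Q}\big(\theta d\,\pi(B)\big).$$

*(b) Outside a set of supports of probability at most $C\theta$, every $S\in\mathcal E$ satisfies*

$$|O(X)\cap S|\le r|X|\quad\text{for all }X\subseteq A_S. \tag{1}$$

*Proof.* (a) For $\mathcal Q=\emptyset$, this is Assumption 2. For $\mathcal Q=\{B\}$, it holds because $B$ does not own $i$. If $|\mathcal Q|\ge2$, merging the blocks of $\mathcal Q$ cannot increase the product in Definition A.1. Therefore

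$$\pi\big(\textstyle\bigcup\mathcal Q\big)\le\dfrac1{\theta^2d}\displaystyle\prod_{B\in\mathcal Q}\big(\theta^2d\,\pi(B)\big)=\frac{\theta^{|\mathcal Q|-2}}d\prod_{B\in\mathcal Q}\big(\theta d\,\pi(B)\big),$$

which suffices because $\theta\le1\le\Lambda$.

(b) Discard the supports whose mask contains a feature $a$ with $\pi(\{a\})<\theta/m$. Their total probability is at most $\theta$.

For a remaining support, let $B$ be a block of size $b$ in some $\mathcal P(X)$ with $X\subseteq A_S$. Splitting $B$ into singletons cannot increase the product, so

$$\theta^2d\,\pi(B)\ge(\theta^3d/m)^b .$$

Since $\sum_B\pi(B)\le2^k$, at most $2^k\theta^2d\,(m/(\theta^3d))^b$ sets of size $b$ satisfy this inequality. Each owns at most $k/\theta$ factors. By Assumption 2, the probability that $S$ contains $rb+1$ factors owned by any one of these sets is at most

$$2^k\theta^2d\left(\frac m{\theta^3d}\right)^b\left(\frac{k\Lambda}{\theta d}\right)^{rb+1}\le C\theta\left(\frac m{\theta^{r+3}d^{r+1}}\right)^b=C\theta .$$

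Discard these supports for each $b\le k$. For every support that remains, each block $B$ owns at most $r|B|$ elements of $S$. Summing over the blocks gives (1). □

A *query* is a tuple $q=(i,U,X,Y)$ with $U\subseteq[d]\setminus\{i\}$, $|U|<2k$, $\pi(X)>0$, $\pi(Y)>0$, and $i\notin O(X)\cup O(Y)$.

**Lemma A.2** (Camouflage). *Let $\nu$ be a nonnegative measure on queries. Suppose that its marginal on $(i,X)$ is at most $\pi(i,X)$ and its marginal on $(i,Y)$ is at most $\pi(i,Y)$. Then*

$$\sum_q\nu(q)\,e(i\mid z_U,h_X,h_Y)\le C\eta .$$

*Proof.* The total mass of $\nu$ is at most $k2^k$.

*Step 1: reduction to products of features.* In a uniformly random ordering of the factors, all of $U$ precedes $i$ with probability at least $1/(2k)$. Fix an ordering in which such queries contribute at least a $1/(2k)$ fraction of the sum. Discard the other queries, which preserves the hypotheses, and relabel the factors in this order. Put

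$$\xi_i=\mathbf 1\{z_i=1\}-P(z_i=1\mid z_1,\dots,z_{i-1}). \tag{2}$$

Assumption 1 gives $P(z_i=v\mid z_1,\dots,z_{i-1})\ge\tau$. Hence, for every event $E$,

$$\tau P(E)-P(E\cap\{z_i=v\})\le-v\,\mathbb E[\xi_i\mathbf 1_E].$$

Write $h^T=\prod_{a\in T}h_a$. The indicator of an event determined by $(z_U,h_X,h_Y)$ expands into at most $4^k$ monomials $h^T$ with $T\subseteq X\cup Y$. The coefficients are functions of $z_U$ bounded by $1$ in absolute value. Keeping the largest term, we obtain for each query sets $X'\subseteq X$ and $Y'\subseteq Y$ and a function $|c_q|\le1$ such that

$$e(i\mid z_U,h_X,h_Y)\le4^k\,\mathbb E\big[\xi_i\,c_q(z_U)\,h^{X'}h^{Y'}\big].$$

It remains to show that

$$\Sigma:=\sum_q\nu(q)\,\mathbb E\big[\xi_i\,c_q(z_U)\,h^{X'}h^{Y'}\big]\le C\eta .$$

*Step 2: adding decoys.* A *token* is a pair $(B,B')$ with $B\ne\emptyset$, $\pi(B)>0$ and $B'\subseteq B$. Let $V$ contain each token independently with probability

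$$p_B=\min\{1/2,\ \theta d\,\pi(B)\},$$

and let $\mu$ be the law of $V$. Then $\mathbb E|V|\le\theta d\sum_B2^{|B|}\pi(B)\le3^k\theta d$.

For a set $W$ of tokens, write $h^W=\prod_{(B,B')\in W}h^{B'}$. Assign to each query the token sets

$$L_q=\{(B,B\cap X'):B\in\mathcal P(X)\},\qquad R_q=\{(B,B\cap Y'):B\in\mathcal P(Y)\}.$$

With $\triangle$ denoting symmetric difference, every $V$ satisfies

$$h^{V\triangle L_q}\,h^{V\triangle R_q}=h^{X'}h^{Y'}. \tag{3}$$

*Step 3: a second moment bound.* Let $\nu_i$ be the restriction of $\nu$ to queries with first entry $i$, and let $|\nu_i|$ be its mass. Define

$$D_i(W)=\sum_q\nu_i(q)\,\frac{\mu(W\triangle L_q)}{\mu(W)},$$

and define $D_i'$ in the same way using $R_q$.

For two queries $q$ and $\tilde q$, the sum $\sum_W\mu(W\triangle L_q)\mu(W\triangle L_{\tilde q})/\mu(W)$ factors over tokens. A token outside $L_q\cap L_{\tilde q}$ contributes $1$. A token $(B,B')$ in the intersection contributes

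$$\frac{p_B^2}{1-p_B}+\frac{(1-p_B)^2}{p_B}=\frac1{p_B}+\frac1{1-p_B}-3\le1+\frac1{\theta d\,\pi(B)} .$$

Bound the product over common tokens by the product over common blocks, and expand it. Writing $X_q$ for the third entry of $q$, we get

$$\sum_W\mu(W)D_i(W)^2\le\sum_q\nu_i(q)\sum_{\mathcal Q\subseteq\mathcal P(X_q)}\frac{\nu_i\{\tilde q:\bigcup\mathcal Q\subseteq X_{\tilde q}\}}{\prod_{B\in\mathcal Q}\big(\theta d\,\pi(B)\big)} .$$

Each numerator is at most $\sum_{X\supseteq\bigcup\mathcal Q}\pi(i,X)\le2^k\pi(i,\bigcup\mathcal Q)$. Lemma A.1(a) now gives

$$\sum_W\mu(W)D_i(W)^2\le4^k\Lambda\,|\nu_i|/d. \tag{4}$$

The same bound holds for $D_i'$.

Give the pair $(q,V)$ weight $\nu(q)\mu(V)$. *Keep* the pair if

$$|V|\le\frac{\theta d}\eta,\qquad D_i(V\triangle L_q)\le\frac1{\eta d},\qquad D_i'(V\triangle R_q)\le\frac1{\eta d}.$$

By Markov's inequality, the first condition removes weight at most $C\eta$. By (4), the second removes weight

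$$\sum_i\sum_W\mu(W)D_i(W)\,\mathbf 1\{D_i(W)>1/(\eta d)\}\le\eta d\sum_i\sum_W\mu(W)D_i(W)^2\le C\eta .$$

The third condition is handled in the same way.

*Step 4: the spectral bound.* Define matrices indexed by the token sets of size at most $\theta d/\eta+k$:

$$M_i(W,W')=\sum_{\substack{(q,V)\text{ kept}\\V\triangle L_q=W,\ V\triangle R_q=W'}}\frac{\nu_i(q)\,\mu(V)\,c_q(z_U)}{\sqrt{\mu(W)\mu(W')}} .$$

For unit vectors $x$ and $x'$, the Cauchy–Schwarz inequality over kept pairs gives

$$|x^\top M_ix'|^2\le\Big(\sum_{W:\,D_i(W)\le1/(\eta d)}D_i(W)\,x_W^2\Big)\Big(\sum_{W:\,D_i'(W)\le1/(\eta d)}D_i'(W)\,(x_W')^2\Big).$$

Thus $\|M_i\|\le1/(\eta d)$.

There are at most $(2m+1)^k$ tokens, and $\theta d/\eta\ge1$. The dimension $n$ of the matrices therefore satisfies

$$\log(2n)\le C(\theta d/\eta)\log d=C\eta^4d .$$

By Step 1, $M_i$ depends only on $z_1,\dots,z_{i-1}$. Hence the matrices $\xi_iM_i$ are martingale differences.

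Now take $x_W=\sqrt{\mu(W)}\,h^W$, which has norm at most $1$ for every value of $h$. By (3), the kept pairs contribute exactly $\mathbb E[x^\top(\sum_i\xi_iM_i)x]$ to $\Sigma$. The removed pairs contribute at most their total weight. The matrix Azuma inequality yields

$$\Sigma\le C\eta+\mathbb E\Big\|\sum_i\xi_iM_i\Big\|\le C\eta+\frac C{\eta d}\sqrt{d\cdot\eta^4d}\le C\eta .\qquad\square$$

## A.2 Proof of Theorem 1

Call $S\in\mathcal E$ *regular* if it satisfies (1) and

$$S\subseteq O(X)\cup O(Y)\quad\text{whenever }X\cup Y=A_S. \tag{5}$$

**Lemma A.3** (Most supports are regular). *The supports in $\mathcal E$ that are not regular have total probability at most $C\eta$.*

*Proof.* Fix $S\in\mathcal E$ and $i\in S$. Since $f_S$ depends on $i$, there is $u\in\{\pm1\}^{S\setminus i}$ with $f_S(u,1)\ne f_S(u,-1)$. Let

$$E=\{z_{S\setminus i}=u,\ g_S(h_{A_S})=f_S(u,1)\}.$$

Let $\delta_\pm$ be the probability that $z_S=(u,\pm1)$ and the readout errs. Then $P(E)\ge\tau^k-\delta_+$ and $P(E\cap\{z_i=-1\})\le\delta_-$. Since $\delta_++\delta_-\le\tau^{k+1}/2$, it follows that

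$$e(i\mid z_{S\setminus i},h_{A_S})\ge\tau^{k+1}/2 .$$

For each $S$ that violates (5), choose one witness $(i,X,Y)$ and add weight $\mathcal D(S)$ to the query $(i,S\setminus i,X,Y)$. The resulting measure satisfies the hypotheses of Lemma A.2. All of its queries have exposure at least $\tau^{k+1}/2$, so its mass is at most $C\eta$. Lemma A.1(b) and $\theta\le\eta$ complete the proof. □

*Proof of Theorem 1.* Let $\mathcal E$ consist of the supports for which the conclusion fails. For each, choose a task and a readout of error at most $\tau^{k+1}/2$ with $r|A_S|<|S|$. If $S$ were regular, then (5) and (1) would give $|S|=|O(A_S)\cap S|\le r|A_S|$. So no support in $\mathcal E$ is regular, and Lemma A.3 gives $\Pr(S\in\mathcal E)\le C\eta$. □

## A.3 Proof of Theorem 2

Take $r=1$, so that $m=\theta^4d^2$ and $\eta=(m\log^4d/d^2)^{1/20}$. Let $\delta\le\tau^{k+1}/2$. Consider any family $\mathcal E$ whose chosen readouts have $|A_S|\le|S|$ and error at most $\delta$.

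We show that, outside a set of probability $C\eta/\delta$, these readouts are $C_0\delta$-disentangled, where $C_0$ does not depend on $\mathcal E$. The theorem follows by taking $\mathcal E$ to be the exceptional supports, each with a readout that witnesses this.

*Step 1: matching features to factors.* Let $S$ be regular and $X\subseteq A_S$. By (5) and (1),

$$|S|\le|O(X)\cap S|+|O(A_S\setminus X)\cap S|\le|A_S|\le|S| .$$

Equality holds throughout. So $|A_S|=|S|$, the two sets partition $S$, and $|O(X)\cap S|=|X|$. In particular, each $a\in A_S$ owns exactly one factor $\iota(a)\in S$, and

$$O(A_S\setminus a)\cap S=S\setminus\{\iota(a)\}. \tag{6}$$

If $a\ne a'$ and $\iota(a)=\iota(a')$, then (5) fails for $X=A_S\setminus a$ and $Y=A_S\setminus a'$. Hence $\iota$ is a bijection.

Write $a_S$ for its inverse, and index the arguments of $g_S$ accordingly. Define the random signs $\omega\in\{\pm1\}^S$ by $\omega_j=h_{a_S(j)}z_j$, so that $h_{A_S}=\omega\odot z_S$. An *atom* of $S$ is an event of the form $\{z_S=u,\ \omega=o\}$.

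*Step 2: a fixed event constrains few factors.* With $\xi_j$ as in (2), define for any event $E$

$$\beta_j(E)=\mathbb E\,\big|\mathbb E[\xi_j\mathbf 1_E\mid z_1,\dots,z_{j-1}]\big| .$$

Let $s_j$ be the sign of the inner expectation, so that $\beta_j(E)=\mathbb E[\mathbf 1_Es_j\xi_j]$. The variables $s_j\xi_j$ are orthogonal and have $L^2$ norm at most $1$. Bessel's inequality gives $\sum_j\beta_j(E)^2\le1$.

If $G$ is determined by $z_1,\dots,z_{j-1}$, then

$$P(E\cap G\cap\{z_j=v\})\ge\tau P(E\cap G)-\beta_j(E).$$

Applying this to the elements of a set $U$ in increasing order gives

$$P(E\cap\{z_U=u'\})\ge\tau^{|U|}P(E)-\sum_{j\in U}\beta_j(E)\quad\text{for every }u'. \tag{7}$$

*Step 3: choosing a second task.* Let $\rho(i,a)$ be the probability that $S$ is regular, $i\in S$ and $a_S(i)=a$. Let $\mathcal D_{i,a}$ be the conditional law of $S$ given this event. For regular $S$, $i\in S$ and $a=a_S(i)$, give the triple $(S,i,S')$ weight $\mathcal D(S)\,\mathcal D_{i,a}(S')$. This weight is symmetric in $S$ and $S'$.

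Associate with the triple the tuple

$$\big(i,\ \ U=(S\cup S')\setminus i,\ \ X=A_S\setminus a,\ \ Y=A_{S'}\setminus a\big).$$

By (6), it is a query. Summing over $S'$ shows that the $(i,X)$ marginal is at most $\pi(i,X)$, and symmetry gives the same for $(i,Y)$. By Lemma A.2, the weighted sum of the exposures $e(S,i,S')$ of these queries is at most $C\eta$.

Next, put

$$b(S,i,S')=\sum_{E\text{ an atom of }S}\ \sum_{j\in S'\setminus i}\beta_j(E).$$

For $j\ne i$, let $\psi_{i,a}(j)$ be the probability that $j\in S'$ under $\mathcal D_{i,a}$. Then $\sum_j\psi_{i,a}(j)\le k$, and Assumption 2 gives $\rho(i,a)\psi_{i,a}(j)\le\Lambda^2/d^2$. At most $mk/\theta$ pairs have $\rho(i,a)>0$, because $a$ must own $i$. Using Cauchy–Schwarz twice, the weighted sum of $b$ is at most

$$4^k\sum_{i,a}\rho(i,a)\|\psi_{i,a}\|_2\le4^k\sqrt k\,\Big(\sum_{i,a}\rho(i,a)\|\psi_{i,a}\|_2^2\Big)^{1/2}\le C\Big(\frac m{\theta d^2}\Big)^{1/2}\le C\eta .$$

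Combine these two bounds with Markov's inequality and Lemma A.3. Outside a set of probability $C\eta/\delta$, every $S\in\mathcal E$ is regular and has, for each $i\in S$, a regular partner $S'\ni i$ such that

$$a_{S'}(i)=a_S(i),\qquad e(S,i,S')+b(S,i,S')\le\delta. \tag{8}$$

Fix such an $S$ for the rest of the proof.

*Step 4: the second task reveals the sign.* Fix $i\in S$, its partner $S'$, and the associated $a,U,X,Y$. Choose $u'$ with $f_{S'}(u',1)\ne f_{S'}(u',-1)$, where the last argument is coordinate $i$. Let $G=\{z_{S'\setminus i}=u'\}$.

Set $\zeta=1$ if $g_{S'}(h_{A_{S'}})=f_{S'}(u',1)$, and $\zeta=-1$ otherwise. On $G$, the inequality $\zeta\ne z_i$ implies that the readout of $S'$ errs. So $P(G\cap\{\zeta\ne z_i\})\le\delta$.

For each value of $h_Y$, the variable $\zeta$ is a function of the single bit $h_a$. It is therefore either constant or equal to $\hat\omega h_a$, for a sign $\hat\omega$ determined by $h_Y$. Set $\hat\omega=1$ in the constant case.

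Let $K_v$ be the event that this function is the constant $v$. The event $G\cap K_v$ is determined by $(z_U,h_Y)$, so (8) gives

$$\tau P(G\cap K_v)\le P(G\cap K_v\cap\{z_i=-v\})+\delta\le2\delta .$$

Outside $K_1\cup K_{-1}$, the equality $\zeta=z_i$ means that $\hat\omega=h_az_i=\omega_i$. Consequently,

$$P(G\cap\{\hat\omega\ne\omega_i\})\le5\delta/\tau. \tag{9}$$

*Step 5: the factors vary while the signs stay fixed.* Let $E=\{z_S=u,\ \omega=o\}$ be an atom. Let $E^i$ be the atom with $u_i$ negated and the same $o$. Consider

$$F=G\cap\{z_j=u_j\text{ and }\omega_j=o_j\text{ for all }j\in S\setminus i\}\cap\{\hat\omega=o_i\}.$$

This event is determined by $(z_U,h_X,h_Y)$. Therefore

$$\begin{aligned}
P(E^i)&\ge P(F\cap\{z_i=-u_i\})-C\delta&&\text{by (9)}\\
&\ge\tau P(F)-C\delta&&\text{by (8)}\\
&\ge\tau P(E\cap G)-C\delta&&\text{by (9)}\\
&\ge\tau^kP(E)-C\delta&&\text{by (7) and (8).}
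\end{aligned}$$

This holds for every atom and every $i\in S$. Changing at most $k$ coordinates one at a time, we obtain for all $u,\tilde u,o$

$$P(z_S=\tilde u,\ \omega=o)\ge\tau^{k^2}P(z_S=u,\ \omega=o)-C\delta. \tag{10}$$

*Step 6: identifying the readout.* Let

$$\mathcal W=\{o:\ g_S(o\odot u)=f_S(u)\text{ for all }u\}.$$

If $o\notin\mathcal W$, there is $\tilde u$ such that the readout errs throughout the atom $\{z_S=\tilde u,\ \omega=o\}$. That atom has probability at most $\delta$, so (10) gives $P(\omega=o)\le C\delta$. Summing over $o$ yields $P(\omega\notin\mathcal W)\le C_0\delta$ for a constant $C_0\ge1$.

Set $\delta_0=\min\{\tau^{k+1}/2,\ 1/(2C_0)\}$. For $\delta\le\delta_0$, the set $\mathcal W$ is nonempty. Choose $\sigma\in\mathcal W$. Then $g_S(u)=f_S(\sigma\odot u)$ for all $u$. For every $o\in\mathcal W$,

$$f_S(\sigma\odot o\odot u)=g_S(o\odot u)=f_S(u),$$

so $\sigma\odot o\in\operatorname{Per}(f_S)$. Since $\sigma\odot h_{A_S}\odot z_S=\sigma\odot\omega$, the readout is $C_0\delta$-disentangled. □

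## A.4 Proof of Theorem 3

*Step 1: few representations need to be considered.* We approximate distributions by small samples, as in Blum et al. (2008). At most $(2m)^{2k}2^{4^k}$ events depend on at most $2k$ coordinates of $(z,h)$. By Hoeffding's inequality and a union bound, each representation admits a list of $n_0=\lceil C\delta^{-2}\log d\rceil$ points of $\{\pm1\}^{d+m}$ whose empirical frequencies approximate the probabilities of all these events within $\delta/2$.

Assign one such list to each representation. This divides the representations into at most $2^{2mn_0}$ classes. Within a class, the probabilities of these events differ by at most $\delta$. Choose a representative $\tilde h$ of each class before the supports are drawn.

Suppose that $S$ is $(\delta,3C_0\delta)$-exceptional for $h$. The witnessing readout has error at most $2\delta$ for the representative $\tilde h$. If it were $2C_0\delta$-disentangled for $\tilde h$, it would be $3C_0\delta$-disentangled for $h$. So $S$ is $(2\delta,2C_0\delta)$-exceptional for $\tilde h$. By Theorem 2, the latter event has probability at most $p=d^{-\gamma/21}$ when $d$ is large.

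Put $\varepsilon'=\varepsilon/(k+1)$. For a fixed representative and large $d$, the probability that at least $\varepsilon'N$ sampled supports are exceptional is at most

$$(ep/\varepsilon')^{\varepsilon'N}\le d^{-\gamma\varepsilon'N/22}.$$

If $C_1$ is large enough, a union bound over the classes gives failure probability at most $e^{-d}$. Outside this event, every representation has at most $\varepsilon'N$ sampled supports that are $(\delta,3C_0\delta)$-exceptional.

*Step 2: using the objective.* Define the excess cost of task $t$ by

$$x_t=P\big(g_t(h_{A_t})\ne f_t(z_{S_t})\big)+\lambda(|A_t|-|S_t|).$$

By hypothesis, $\sum_tx_t\le\lambda\varepsilon N$. There are three cases.

- If $S_t$ is exceptional, then $x_t\ge-\lambda k$.
- If $S_t$ is not exceptional and the readout is $3C_0\delta$-disentangled, then $x_t\ge0$.
- Otherwise, either $|A_t|>|S_t|$ or the error exceeds $\delta\ge(k+1)\lambda$. In both situations, $x_t\ge\lambda$.

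The third case thus contains at most $(\varepsilon+k\varepsilon')N$ tasks. Adding the exceptional tasks gives at most $2\varepsilon N$. This proves part 1.

*Step 3: covering the factors.* Let $\mathcal D$ be uniform, and fix $T\subseteq[d]$ with $|T|\ge4\varepsilon d$. Each support meets $T$ with probability at least $4\varepsilon$. By the Chernoff bound, the probability that at most $2\varepsilon N$ supports meet $T$ is at most $e^{-\varepsilon N/2}$. For $C_1\ge4$, a union bound over $T$ gives failure probability at most $e^{-d}$.

Outside both failure events, every such $T$ meets the support of a $3C_0\delta$-disentangled readout. If the tasks are aperiodic, $T$ then contains a factor that agrees with a feature as in part 2. The factors with no such feature therefore number fewer than $4\varepsilon d$. □

## A.5 Proof of Proposition 4

If $m\ge N$, store each task's label as a feature. If $m\ge d^2$, store the conjunction of every pair of factors, and cover each support by $\lceil k/2\rceil$ of its pairs. Fill any unused features with constants. In both cases the error is zero and every mask has fewer than $k$ features, so $J<J^\star$.

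A conjunction of $\ell\ge2$ uniform bits agrees with each of its inputs with probability $1/2+2^{-\ell}\le3/4$, and with the negation of an input with probability below $1/2$. It agrees with any other factor, or its negation, with probability $1/2$. A constant feature agrees with every factor with probability $1/2$. □
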